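# How Many Components Must Be Analyzed Together? A Square-Root Law for the Compositionality of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leakage of a probabilistic system is not determined by the leakages of its components. In this paper we ask how many of the $m$ components have to be analyzed at the same time, and show that the answer is of order $\sqrt m$. We give an explicit linear formula that computes the mutual information of any discrete system from the mutual informations of its subsystems of at most $r$ components, with error $4(e^{2r^2/(2m+1)}-1)^{-1/2}$, and we prove that its exponential rate is optimal. For smaller subsystems we determine the remaining uncertainty, up to a lower-order term, for all component probabilities and every accuracy of the subsystem analyses. When $r=o(\sqrt m)$, a system that leaks almost nothing about a secret bit and a system that reveals it almost surely can have equivalent subsystems. Min-entropy leakage has no such threshold: its uncertainty is exactly $\ln(m/r)$.

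**Keywords:** Mutual information; Quantitative information flow; Compositionality; Hidden choice; Approximate inclusion–exclusion

## 1. Introduction

A common way to analyze a large probabilistic system is to divide its execution traces into components. The hybrid method of Biondi, Kawamoto, Legay and Traonouez [BKLT19] does this to estimate the mutual information between a secret and an output. They show that the leading terms of the bias and variance of their estimate are sums over the components. They also point out that the mutual information itself is not such a sum, so their method assembles the joint distribution of the whole system.

Between analyzing each component alone and analyzing all of them together, there is the possibility of analyzing *a few components at a time*. This raises two questions:

1. how large must the analyzed subsystems be for their leakages to determine the leakage of the whole, and
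2. how accurately must each subsystem be analyzed?

To illustrate the problem, consider a uniform secret $x\in\{1,2,3,4\}$ and three equally likely components. Component $i$ outputs four given sets in a random order, conditioned on the set in position $x$ containing $i$. One system uses the sets $\emptyset,\{1,2\},\{1,3\},\{2,3\}$, and another uses $\{1\},\{2\},\{3\},\{1,2,3\}$. In both systems every component leaks 1 bit and every pair of components leaks 0.5 bits. However, the first system leaks 0.415 bits and the second 0.208 bits.

A similar parity construction shows that even all proper subsystems together do not determine the leakage exactly. We show that subsystems containing a vanishing fraction of the components nevertheless determine it almost exactly, however large the sets of secrets and outputs are.

### 1.1. Contributions

Our results are the following:

- We give a formula for the mutual information of a system in terms of its subsystems of at most $r$ components. Its coefficients depend only on $m$ and $r$.
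- We prove matching lower bounds. Accuracy $\varepsilon$ requires subsystems of size $\Theta(\min\{m,\sqrt{m\ln(2/\varepsilon)}\})$, and we find the leading constant when $\ln m\ll\ln(1/\varepsilon)\ll m$.
- We determine what smaller subsystems reveal, for arbitrary component probabilities. If their leakages are known only to within $\delta$, the role of $r^2$ is taken by $r\min\{r,1+\ln(1/\delta)\}$.
- We solve the corresponding problem for min-entropy leakage exactly, for equally likely components.

Section 2 fixes the definitions and Section 3 summarizes the results. Section 4 presents the formula and Section 5 its optimality. Section 6 treats smaller subsystems and inexact analyses, Section 7 treats min-entropy leakage, and Section 8 concludes. The longer proofs are in Appendix A.

### 1.2. Related Work

Américo, Alvim and McIver [AAM18] bound the vulnerability of a hidden choice between channels by the vulnerabilities of the individual channels. Kawamoto, Chatzikokolakis and Palamidessi [KCP17] give compositional bounds for parallel composition. In our terms such results concern $r=1$.

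The closest work is on the entropy of mixtures. The classical bounds confine this entropy to an interval whose length is the entropy $H(\theta)$ of the mixing weights. Kolchinsky and Tracey [KT17] tighten them using pairwise divergences, with a general error guarantee that is still $H(\theta)$. Melbourne et al. [MTB+22] use total variation distances, and Lee [Lee26] uses pairwise overlaps. We are not aware of earlier results on how the attainable error decreases with $r$. Our lower bound for $r=2$ shows that pairwise leakages and $f$-divergences cannot shorten the classical interval by more than $\ln(2+H(\theta))+O(1)$ in the worst case.

Our method builds on the approximate inclusion–exclusion of Linial and Nisan [LN90]. They showed that the probability of a union of $m$ events is approximately determined by the intersections of about $\sqrt m$ of them; see [KLS96, She09] for refinements. We transfer this phenomenon to mutual information through an integral representation of $x\ln x$ of a classical type [BCR84]. The transfer needs a norm bound that does not depend on the system (Lemma 4.2).

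The lower bounds use moment matching, as in [LN90] and in entropy estimation [WY16]. Lemma A.1 is a variant of Špalek's dual polynomial [Špa08], and taking powers of a dual polynomial is a standard device in the study of approximate degree.

## 2. Background

Logarithms are natural, $u^+=\max\{u,0\}$, $\ln^+u=(\ln u)^+$ and $[m]=\{1,\dots,m\}$.

### 2.1. Systems and Subsystems

A *system* is a joint distribution of three finitely valued random variables: the secret $X$, the output $Y$, and the index $K\in[m]$ of the executed component. The *weights* are $\theta_i=\Pr[K=i]>0$, and we write $\theta_S=\sum_{i\in S}\theta_i$. The system is a *hidden choice* if $K$ is independent of $X$. In general the component may depend on the secret, as in [BKLT19].

For non-empty $S\subseteq[m]$, the *subsystem* $S$ is the system conditioned on $K\in S$. Its leakage is $I_S=I(X;Y\mid K\in S)$, and the leakage of the whole system is $I=I_{[m]}$.

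### 2.2. Ambiguity of the Leakage

The *ambiguity* $\Delta_\theta(r,\delta)$ is the supremum of $I-I'$ over all pairs of hidden choices with weights $\theta$ such that
$$|I_S-I'_S|\le\delta\qquad\text{whenever }|S|\le r .$$
The same supremum over all pairs of systems with weights $\theta$ is denoted by $\Delta^*_\theta(r,\delta)$. We omit $\delta$ when it is $0$, and use the subscript $m$ for equal weights. Thus $\Delta_\theta(r)/2$ is the least worst-case error of any rule that computes $I$ from $(I_S)_{|S|\le r}$.

Two hidden choices with the same weights and prior are *$r$-equivalent* if, for each $S$ with $|S|\le r$, their channels from $(K,X)\in S\times\mathcal X$ to $Y$ are post-processings of each other. Their subsystems of size at most $r$ then agree on every leakage measure that respects post-processing, and on all $f$-divergences between components.

### 2.3. Discrete Orthogonal Polynomials

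For $0\le n\le M$, the Hahn polynomial with parameters $(0,0,M)$ is
$$Q_n(a;M)=\sum_{t=0}^n(-1)^t\binom nt\binom{n+t}t\binom at\Big/\binom Mt .$$
It has degree $n$ and $Q_n(0;M)=1$. By [KLS10, §9.5],
$$\sum_{a=0}^MQ_n(a;M)\,Q_{n'}(a;M)=\frac{(M+n+1)!\,(M-n)!}{(2n+1)\,M!^2}\,\mathbf 1\{n=n'\}.\tag{1}$$
Throughout the paper we write
$$\beta_n=\binom{2m}{m+n}\Big/\binom{2m}{m}=\prod_{j=1}^n\frac{m-j+1}{m+j}\ \le\ e^{-2n^2/(2m+1)} .$$
The inequality follows from $\frac{1-u}{1+u}\le e^{-2u}$ with $u=\frac{2j-1}{2m+1}$.

## 3. Overview of the Results

Table 1 summarizes the results for equal weights.

| Measure | Subsystem analyses | Ambiguity of a hidden choice | Theorem |
|---|---|---|---|
| Shannon | exact, $\sqrt m\ll r<m$ | $e^{-\Theta(r^2/m)}$, and $\sqrt{\beta_r}$ up to a factor $m^{O(1)}$ | 4.1, 5.2 |
| Shannon | exact, $r\ll\sqrt m$ | $(1-o(1))\ln(m/r^2)$ | 6.1 |
| Shannon | accuracy $\delta$, $q\ll m$ | $(1-o(1))\ln(m/q)$ | 6.1 |
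| Min-entropy | exact | $\ln(m/r)$ | 7.1 |

**Table 1.** Results for equal weights, where $q\asymp r\min\{r,1+\ln(1/\delta)\}$.

For instance, with $m=10{,}000$ equally likely components, the classical interval for Shannon leakage has length 9.2 nats. Subsystems of 400 components determine the Shannon leakage to within 0.0014 nats. They leave an ambiguity of 3.2 nats in the min-entropy leakage.

## 4. Computing Mutual Information from Small Subsystems

In this section we present the formula and bound its error.

### 4.1. The Formula and its Accuracy

Define the *interaction* of a set $T$ of components by
$$J(T)=\sum_{\emptyset\ne S\subseteq T}(-1)^{|T\setminus S|}\,\theta_SI_S .$$
Möbius inversion gives $I=\sum_TJ(T)$. We keep only the terms with $|T|\le r$ and reweight them. For $1\le r<m$ let
$$R(a)=\frac1{1-\beta_r}\sum_{n=0}^{r-1}(\beta_n-\beta_{n+1})\,Q_n(a;m),$$
and define $w_0,\dots,w_r$ by the polynomial identity
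$$(1-a)R(a)=\sum_{t=0}^r(-1)^tw_t\binom at .\tag{2}$$
Our approximation of $I$ is
$$\hat I_r=\sum_{1\le|T|\le r}w_{|T|}\,J(T).$$

**Theorem 4.1 (Error of the formula).** *For every system and every $1\le r<m$,*
$$|I-\hat I_r|\le4\sqrt{\frac{\beta_r}{1-\beta_r}}\le\frac4{\sqrt{e^{2r^2/(2m+1)}-1}} .$$
*Changing each $I_S$ by at most $\delta$ changes $\hat I_r$ by at most $32^r\delta$.*

The proof rests on a representation of conditional entropy. For a random variable $Z$, put $\Phi_Z(S)=\theta_S\,H(K\mid Z,K\in S)$, with $\Phi_Z(\emptyset)=0$.

**Lemma 4.2 (Overlap representation).** *There are numbers $\omega_Z(A)\ge0$, indexed by the sets $A\subseteq[m]$ with $|A|\ge2$, such that for all $S$*
$$\Phi_Z(S)=\sum_A\omega_Z(A)\,(|A\cap S|-1)^+ .$$
*The vector $b_Z(a)=(a-1)\sum_{|A|=a}\omega_Z(A)$ satisfies $\|b_Z\|_2\le\pi/\sqrt6$. If each value of $Z$ is possible under at most $D$ components, then $b_Z(a)=0$ for $a>D$.*

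The sum of the entries of $b_Z$ is $H(K\mid Z)$, which can be as large as $\ln m$. Its Euclidean norm, in contrast, is bounded by a constant.

*Proof sketch of Theorem 4.1.* The function $S\mapsto\theta_SI_S$ is an additive function plus a signed sum of four functions $\Phi_Z$. The formula is exact on additive functions, and its error on $\Phi_Z$ is $\sum_ab_Z(a)R(a)$. The polynomial $R$ is small in Euclidean norm on $[m]$, so the Cauchy–Schwarz inequality finishes the proof. See Appendices A.1 and A.2. ∎

### 4.2. Using Knowledge of the Overlaps

The analyst may know that few components can produce the same output. The number of components then plays no role.

**Corollary 4.3 (Bounded overlap).** *Consider a hidden choice in which each output is possible under at most $D$ components. For $r<D$, the error bound of Theorem 4.1 holds with $m$ replaced by $D$ in the definitions of $\beta_n$, $R$ and $w_t$.*

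See Appendix A.2 for the proof.

## 5. Optimality of the Formula

In this section we construct systems whose small subsystems are equivalent but whose leakages differ.

### 5.1. Table Systems

Let $\lambda$ be a distribution on $[m]$. Let $\mu$ be the law of a random set $A\subseteq[m]$ that has size $a\ge1$ with probability $\lambda(a)/a$, is empty otherwise, and is uniform given its size. Then $\Pr[i\in A]=1/m$, and given $i\in A$ the size $|A|$ has law $\lambda$.

The *table system* of $\lambda$ is a hidden choice with a uniform secret in $[N]$. On secret $x$, component $i$ outputs a table $y=(A_1,\dots,A_N)$ of independent samples from $\mu$, conditioned on $i\in A_x$. Its channel is
$$C_i[x,y]=m\,\mathbf 1\{i\in A_x\}\prod_{x'=1}^N\mu(A_{x'}).$$

**Lemma 5.1 (Leakage of table systems).**

*(a) If $\lambda$ and $\lambda'$ have the same moments of degree less than $r$, then their table systems are $r$-equivalent, for all $N$ and $\theta$.*

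*(b) As $N\to\infty$,*
$$I_S\to\sum_{i\in S}\frac{\theta_i}{\theta_S}\,\mathbb E\Big[\ln\frac{m\,\theta_{A\cap S}}{\theta_S}\ \Big|\ i\in A\Big].$$
*In particular, for equal weights, $I\to\sum_a\lambda(a)\ln a$.*

See Appendix A.3 for the proof.

### 5.2. Matching Lower Bounds

**Theorem 5.2 (Ambiguity for large subsystems).** *For $1\le r<m$,*
$$m^{-3}\sqrt{\beta_r}\ \le\ \Delta_m(r)\ \le\ \Delta^*_m(r)\ \le\ 8\sqrt{\frac{\beta_r}{1-\beta_r}} .$$
*If $r\ge\sqrt m$, then also $\Delta_m(r)\ge e^{-45r^2/m}$. Both lower bounds hold even for $r$-equivalent pairs.*

See Appendix A.4 for the proof. When $r/m\to\rho$, Stirling's formula gives the exact exponent
$$-\frac1m\ln\Delta_m(r)\to\frac{(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)}2 .$$

## 6. Smaller Subsystems and Inexact Analyses

In this section we allow arbitrary weights, and subsystem leakages that are known only approximately, as they are after a statistical analysis. For $q>0$ define
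$$\Lambda_q=\sum_{i=1}^m\theta_i\ln^+\frac1{q\,\theta_i}.$$
For equal weights $\Lambda_q=\ln^+(m/q)$. In general, for $u\ge1$,
$$\Lambda_q-\ln u\le\Lambda_{uq}\le\Lambda_q,\qquad\Lambda_1=H(\theta).\tag{3}$$

**Theorem 6.1 (Ambiguity for all weights and accuracies).** *There is an absolute constant $c$ with the following property. Let $r\ge1$ and $0\le\delta\le1$. Put $L=\min\{r,\,1+\lfloor\ln(1/\delta)\rfloor\}$, with $L=r$ if $\delta=0$, and put $q=rL$. Then for all weights $\theta$,*
$$\Lambda_q-\ln(2+\Lambda_q)-c\ \le\ \Delta_\theta(r,\delta)\ \le\ \Lambda_q+c,$$
$$2\Lambda_q-2\ln(2+\Lambda_q)-c\ \le\ \Delta^*_\theta(r,\delta)\ \le\ 2\Lambda_q+c .$$
*When $L=r$, the first lower bound holds even for $r$-equivalent pairs.*

*Proof sketch.* We divide the components into blocks of about $q$ members. Theorem 4.1 determines the leakage of each block up to a constant, and the block index has entropy at most $\Lambda_q+O(1)$. For the lower bound we compare two table systems. In one, the entry at the position of the secret is almost always a singleton. In the other, it contains nearly a $1/q$ fraction of all components. See Appendix A.5. ∎

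Thus secret-dependent branching doubles the ambiguity. The theorem also shows that the sensitivity to $\delta$ in Theorem 4.1 cannot be avoided. For equal weights, bounded ambiguity needs $r=\Theta(m)$ at constant accuracy and $r=\Theta(m/\ln m)$ at accuracy $1/m$. It can be reached with $r=\Theta(\sqrt m)$ only at accuracy $e^{-\Omega(\sqrt m)}$.

**Corollary 6.2 (Square-root law).** *For $0<\varepsilon\le1$, the least $r$ with $\Delta_m(r)\le\varepsilon$ is*
$$\Theta\big(\min\{m,\sqrt{m\ln(2/\varepsilon)}\}\big).$$
*It is $(1+o(1))\sqrt{2m\ln(1/\varepsilon)}$ when $\ln m\ll\ln(1/\varepsilon)\ll m$. The same holds for $\Delta^*_m$.*

*Proof.* Theorem 4.1 gives the upper bounds. Theorem 6.1 shows that $r=\Omega(\sqrt m)$ is necessary. Since the ambiguity is non-increasing in $r$, the bound $e^{-45r^2/m}$ of Theorem 5.2 then gives the dependence on $\varepsilon$. The leading constant follows from the first display of Theorem 5.2, because $\ln(1/\beta_r)=(1+o(1))r^2/m$ for $r=o(m)$. ∎

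The threshold does not depend on having a large secret.

**Proposition 6.3 (One secret bit).** *Let $\eta=r/\sqrt m\le1/2$. There are two $r$-equivalent hidden choices, with equal weights and a uniform secret bit, of which one leaks at most $10\eta$ bits and the other at least $1-\eta$ bits.*

See Appendix A.6 for the proof.

## 7. Comparison with Min-Entropy Leakage

In this section we show that the square-root law fails for min-entropy leakage [Smi09]. For a hidden choice, the min-entropy leakage of the subsystem $S$ is $\mathcal L_S=\ln\frac{V_S}{\theta_SV_0}$, where
$$V_S=\sum_y\max_x\Pr[K\in S,X=x,Y=y],\qquad V_0=\max_x\Pr[X=x].$$

**Theorem 7.1 (Ambiguity of min-entropy leakage).** *Let $1\le r<m$. If two hidden choices with the same weights have the same $\mathcal L_S$ for all $|S|\le r$, then their min-entropy leakages differ by at most $\ln(m/r)$. For equal weights, $r$-equivalent pairs come arbitrarily close to this bound.*

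*Proof.* Let $\bar V$ be the average of $V_S$ over all $S$ of size $r$. Monotonicity gives $\bar V\le V_{[m]}$. The average of $\Pr[K\in S,X=x,Y=y]$ is $\frac rm\Pr[X=x,Y=y]$, so convexity of the maximum gives $\bar V\ge\frac rmV_{[m]}$. The ratio $\bar V/V_0$ is the average of $\theta_Se^{\mathcal L_S}$, which is the same in both systems. This proves the upper bound.

For equal weights, the table system of $\lambda$ has min-entropy leakage $\ln\mathbb E\max_{x\le N}|A_x|$, where the $A_x$ are independent with law $\mu$. As $N\to\infty$ this tends to the logarithm of the largest point in the support of $\lambda$.

The divided difference on the nodes $1,\dots,r,m$ annihilates polynomials of degree less than $r$, and its coefficients alternate in sign. Its normalized positive and negative parts therefore satisfy Lemma 5.1(a). Their largest support points are $m$ and $r$. ∎

## 8. Conclusions and Future Work

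We have shown that Shannon leakage is approximately compositional over subsystems of size about $\sqrt m$, and over no smaller ones. Min-entropy leakage requires a constant fraction of all components.

These results describe what subsystems determine; they do not give a faster analysis tool. The formula ranges over all subsystems of size at most $r$, and our lower bounds use large output sets. Future work includes finding how many subsystems must be examined, and the dependence on the number of outputs. It also remains to close the logarithmic gap in Theorem 6.1.

## References

[AAM18] A. Américo, M. S. Alvim, A. McIver. An algebraic approach for reasoning about information flow. FM 2018. arXiv:1801.08090.

[BCR84] C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.

[BKLT19] F. Biondi, Y. Kawamoto, A. Legay, L.-M. Traonouez. Hybrid statistical estimation of mutual information and its application to information flow. *Formal Aspects of Computing* 31, 2019. arXiv:1809.02613.

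[KCP17] Y. Kawamoto, K. Chatzikokolakis, C. Palamidessi. On the compositionality of quantitative information flow. *Logical Methods in Computer Science* 13, 2017.

[KLS96] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.

[KLS10] R. Koekoek, P. A. Lesky, R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, 2010.

[KT17] A. Kolchinsky, B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy* 19, 2017.

[Lee26] N. Lee. On the entropy of general mixture distributions. arXiv:2602.15303, 2026.

[LN90] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[MTB+22] J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman, M. V. Salapaka. The differential entropy of mixtures: new bounds and applications. *IEEE Trans. Inf. Theory* 68, 2022.

[She09] A. A. Sherstov. Approximate inclusion-exclusion for arbitrary symmetric functions. *Computational Complexity* 18, 2009.

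[Smi09] G. Smith. On the foundations of quantitative information flow. FoSSaCS 2009.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62, 2016.

## A. Proofs of Technical Results

### A.1. Proof for the Overlap Representation

*Proof of Lemma 4.2.* Fix a value $z$ of positive probability and let $\xi_i=\Pr[K=i\mid Z=z]$. The function $\Phi_Z$ is the average over $z$ of
$$\Phi(S)=\sum_{i\in S}\xi_i\ln(\xi_S/\xi_i).$$
By convexity of the norm it suffices to treat $\Phi$.

Give each $i$ with $\xi_i>0$ an independent exponential clock of rate $\xi_i$. Let $n$ be the number of clocks, and let $A_s$ be the set of those that have rung by time $s$. For $|A|\ge2$ define
$$\omega(A)=\int_0^\infty\Pr[A_s=A]\,\frac{ds}{s^2}.$$
This is finite because $\Pr[|A_s|\ge2]\le s^2$, and it is zero when $|A|>n$. Integration by parts and Frullani's integral give
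$$\begin{aligned}\sum_A\omega(A)(|A\cap S|-1)^+&=\int_0^\infty\Big[\sum_{i\in S}(1-e^{-s\xi_i})-(1-e^{-s\xi_S})\Big]\frac{ds}{s^2}\\&=\int_0^\infty\sum_{i\in S}\xi_i\big(e^{-s\xi_i}-e^{-s\xi_S}\big)\frac{ds}s=\Phi(S).\end{aligned}$$

It remains to bound the norm. Let $\tau_a$ be the time of the $a$-th ring, with $\tau_{n+1}=\infty$. For $2\le a\le n$,
$$b(a)=(a-1)\,\mathbb E[1/\tau_a-1/\tau_{a+1}].$$

By memorylessness, $\tau_a=\sum_{j\le a}g_jE_j$. Here $1/g_j$ is the total rate of the clocks that have not rung before the $j$-th ring. The $E_j$ are independent standard exponentials, independent of the order of the rings. Note that $1=g_1\le g_2\le\cdots$.

Put $\Gamma_a=E_1+\dots+E_a$. The ratio $\tau_a/\Gamma_a$ is a weighted average of $g_1,\dots,g_a$, so it is at least 1 and non-decreasing in $a$. It is independent of $\Gamma_a$, because $(E_j/\Gamma_a)_{j\le a}$ is. Since $\mathbb E[1/\Gamma_a]=1/(a-1)$, the numbers $f_a=\mathbb E[\Gamma_a/\tau_a]$ and $f_{n+1}=0$ satisfy
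$$\mathbb E[1/\tau_a]=\frac{f_a}{a-1},\qquad1\ge f_2\ge\dots\ge f_{n+1}=0 .$$
Hence $b(a)=(f_a-f_{a+1})+f_{a+1}/a$. Equivalently,
$$b=\sum_{j=2}^n(f_j-f_{j+1})\,v_j,$$
where $v_j(a)=1/a$ for $2\le a<j$, $v_j(j)=1$, and $v_j$ vanishes elsewhere. The coefficients are non-negative with sum at most 1, and $\|v_j\|_2^2\le\pi^2/6$. ∎

### A.2. Proofs for the Error of the Formula

*Proof of Theorem 4.1.* By (1), the squared norm of $Q_n(\cdot;m)$ is the reciprocal of
$$\frac{(2n+1)\beta_n}{m+n+1}=\beta_n-\beta_{n+1}.$$
Therefore $R(0)=1$ and $\sum_{a=0}^mR(a)^2=1/(1-\beta_r)$, which gives
$$\sum_{a=1}^mR(a)^2=\frac{\beta_r}{1-\beta_r}.\tag{4}$$
Evaluating (2) at $a=0$ and $a=1$ gives $w_0=w_1=1$.

For a set function $F$ with $F(\emptyset)=0$, define
$$F^\circ(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S),\qquad\mathcal E(F)=F([m])-\sum_{1\le|T|\le r}w_{|T|}F^\circ(T).$$
The functional $\mathcal E$ is linear. It vanishes on additive functions because $w_1=1$.

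Next let $F(S)=(|A\cap S|-1)^+$ with $|A|=a$. Since
$$F(S)=|A\cap S|-1+\sum_{T\subseteq A\cap S}(-1)^{|T|},$$
we have $F^\circ(T)=(-1)^{|T|}\mathbf 1\{T\subseteq A\}$ for $|T|\ge2$, and $F^\circ(T)=0$ otherwise. By (2),
$$\mathcal E(F)=(a-1)-\sum_{t=2}^r(-1)^tw_t\binom at=(a-1)R(a).$$
Lemma 4.2 now gives $\mathcal E(\Phi_Z)=\sum_{a\ge2}b_Z(a)R(a)$.

The chain rule gives
$$I(X;Y)=I(X;Y\mid K)+H(K)-H(K\mid X)-H(K\mid Y)+H(K\mid X,Y).\tag{5}$$
We apply it in each subsystem. Writing $\Phi_0$ for $\Phi_Z$ with constant $Z$, we obtain
$$\theta_SI_S=\sum_{i\in S}\theta_iI_{\{i\}}+\Phi_0(S)-\Phi_X(S)-\Phi_Y(S)+\Phi_{XY}(S).$$
Consequently
$$I-\hat I_r=\sum_{a=2}^m\big(b_0+b_{XY}-b_X-b_Y\big)(a)\,R(a).\tag{6}$$
The vectors $b_0+b_{XY}$ and $b_X+b_Y$ are non-negative and have norm at most $2\pi/\sqrt6$. Their difference thus has squared norm at most $4\pi^2/3<16$. The error bound follows from (4) and the Cauchy–Schwarz inequality.

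For the last claim, write $R(a)=\sum_t(-1)^t\rho_t\binom at$, with $\rho_r=0$. Since $R$ is a convex combination of $Q_0,\dots,Q_{r-1}$, we have $\rho_t\ge0$ and
$$\sum_t\rho_t\binom mt\le\max_{n<r}\sum_t\binom nt\binom{n+t}t\le8^{r-1}.$$
Identity (2) gives $w_t=(1-t)\rho_t+t\rho_{t-1}$. Moreover,
$$\sum_{|T|=t}\sum_{S\subseteq T}\theta_S=2^{t-1}\binom{m-1}{t-1},$$
and $\binom{m-1}{t-1}$ is at most both $\binom mt$ and $\binom m{t-1}$. So $\hat I_r$ changes by at most
$$\delta\sum_{t=1}^r|w_t|\,2^{t-1}\binom{m-1}{t-1}\le\delta\cdot2^{r-1}\cdot2r\cdot8^{r-1}\le32^r\delta .\qquad∎$$

*Proof of Corollary 4.3.* The derivation of (6) uses only (2) and $R(0)=1$. For a hidden choice $\Phi_X=\Phi_0$, so these two terms cancel. The vectors $b_Y$ and $b_{XY}$ vanish beyond $D$, so (4) is needed only with $D$ in place of $m$. ∎

### A.3. Proof for the Table Systems

*Proof of Lemma 5.1.* (a) Fix $S$ with $|S|\le r$. For $i\in S$, the factor $\mathbf 1\{i\in A_x\}$ depends only on the reduced table $(A_{x'}\cap S)_{x'}$. The law of the full table given the reduced one therefore does not depend on $(i,x)$. So the two tables are post-processings of each other.

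The channel to the reduced table depends only on the law of $A\cap S$ under $\mu$. That law is determined by the numbers
$$\Pr[T\subseteq A]=\frac1m\sum_a\lambda(a)\binom{a-1}{|T|-1}\Big/\binom{m-1}{|T|-1},\qquad\emptyset\ne T\subseteq S .$$
These involve only moments of $\lambda$ of degree less than $r$.

(b) Put $\ell_x=m\,\theta_{A_x\cap S}/\theta_S$ and $\bar\ell=\frac1N\sum_x\ell_x$. In the subsystem $S$, the pair $(x,y)$ has probability $\frac1N\ell_x\prod_{x'}\mu(A_{x'})$. Taking expectations under the product measure,
$$I_S=\mathbb E[\ell_1\ln\ell_1]-\mathbb E[\bar\ell\ln\bar\ell].$$
The $\ell_x$ are independent, identically distributed and bounded, with mean 1. Hence the second term tends to 0. Substituting $\ell_1=\sum_{i\in S}\frac{\theta_i}{\theta_S}\,m\mathbf 1\{i\in A_1\}$ for the first factor of $\ell_1\ln\ell_1$ gives the stated limit. ∎

### A.4. Proofs for the Lower Bounds on Large Subsystems

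We first construct a signed measure that is also used in Appendices A.5 and A.6.

**Lemma A.1 (A dual polynomial).** *Let $d\ge0$ be an integer and $0<\eta\le1/2$. There is a signed measure $\sigma$ on $\{0,\eta\}\cup\{j^2:1\le j\le d\}$ with the following properties.*

1. *It annihilates all polynomials of degree at most $d$.*
2. *Its positive part consists of $\sigma(0)=1$ and of masses $\sigma(j^2)\le4\eta/j^2$ for odd $j$.*
3. *Its positive and negative parts have the same total mass $\zeta\in[1,1+5\eta]$.*
4. *For $0<z\le1$ we have $\sum_v\sigma(v)z^v\ge0$.*

*Proof.* Take $\sigma(v)=\eta\,d!^2/\prod_{v'\ne v}(v'-v)$. This is a positive multiple of $(-1)^{d+1}$ times the divided difference of order $d+1$. Property 1 follows, and the mean value theorem for divided differences gives property 4.

The signs alternate along the nodes, $\sigma(0)=1$, and
$$|\sigma(j^2)|=\frac{2\eta}{j^2-\eta}\cdot\frac{d!^2}{(d-j)!\,(d+j)!}\le\frac{4\eta}{j^2}.$$
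Since $\sum_{j\text{ odd}}4/j^2=\pi^2/2<5$, properties 2 and 3 follow. ∎

*Proof of Theorem 5.2.* The upper bound follows from Theorem 4.1.

Let $\gamma\ne0$ be a signed measure on $\{0,\dots,m-1\}$ that annihilates polynomials of degree less than $r$. Apply Lemma 5.1 to its normalized positive and negative parts, shifted by 1. This gives
$$\Delta_m(r)\ge\frac2{\|\gamma\|_1}\Big|\sum_u\gamma(u)\ln(1+u)\Big|.\tag{7}$$

*First lower bound.* Take $\gamma(u)=Q(u)$, where $Q=Q_r(\cdot;m-1)$. For $s\ge1$,
$$Q(-s)=\sum_t\binom rt\binom{r+t}t\binom{s+t-1}t\Big/\binom{m-1}t .$$
This is positive and increasing in $s$, and $Q(-2)\le(r+1)Q(-1)$. The Chu–Vandermonde identity and (1) give
$$Q(-1)={}_2F_1(-r,r+1;1-m;1)=\frac m{(m-r)\beta_r},\qquad\|Q\|_2^2=\frac m{2r+1}\,Q(-1).$$

The polynomial $u\mapsto(Q(u)-Q(-s))/(u+s)$ has degree $r-1$, so it is orthogonal to $Q$. Using $\ln(1+u)=\int_1^\infty\big(\frac1s-\frac1{s+u}\big)ds$, we obtain
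$$-\sum_uQ(u)\ln(1+u)=\int_1^\infty\frac1{Q(-s)}\sum_u\frac{Q(u)^2}{s+u}\,ds\ \ge\ \frac{\|Q\|_2^2}{(m+1)(r+1)\,Q(-1)},$$
where the last step keeps only $1\le s\le2$. Since $\|Q\|_1\le\sqrt m\,\|Q\|_2$, inequality (7) yields
$$\Delta_m(r)\ge\frac{2\sqrt{(m-r)\beta_r}}{(m+1)(r+1)\sqrt{(2r+1)m}}\ge\frac{\sqrt{\beta_r}}{m^3}.$$

*Second lower bound.* Let $r\ge\sqrt m$, $d=\lfloor(m-1)/(4r)\rfloor$ and $k=\lceil r/(d+1)\rceil$. Then $d+1\le r$, so
$$k\le2r/(d+1)\le16r^2/m .$$
Take $\sigma$ from Lemma A.1 with $\eta=1/2$, and put $G(z)=\sum_v\sigma(v)z^{2v}$. This is a polynomial of degree $\max\{1,2d^2\}$ with a zero of order at least $d+1$ at $z=1$. The absolute values of its coefficients sum to at most 7. It is non-negative on $(0,1]$, and $G(z)\ge1-\frac72z\ge\frac12$ for $0<z\le e^{-2}$.

Let $\gamma$ be the coefficient sequence of $G^k$. The degree of $G^k$ is $r$ if $d=0$, and at most $4rd$ otherwise. In both cases it is at most $m-1$. Its zero at 1 has order at least $r$, so $\gamma$ annihilates polynomials of degree less than $r$. Also $\|\gamma\|_1\le7^k$.

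By Frullani's integral,
$$-\sum_u\gamma(u)\ln(1+u)=\int_0^\infty e^{-s}G(e^{-s})^k\,\frac{ds}s\ge2^{-k}\int_2^\infty\frac{e^{-s}}s\,ds\ge\frac{2^{-k}}{22}.$$
Thus (7) gives $\Delta_m(r)\ge14^{-k}/11\ge e^{-45r^2/m}$. ∎

### A.5. Proof for Arbitrary Weights and Accuracies

*Proof of Theorem 6.1.*

**Upper bounds.** Let $k=\max\{1,\lfloor(L-1)/4\rfloor\}$. Then $L/8\le k\le r$ and $32^k\delta\le32$. Put $g=\lfloor r/k\rfloor$ and $q'=gk^2$, so that $q'\ge rk/2\ge q/16$.

Sort the components by decreasing weight and cut them into consecutive blocks of size $q'$. The last block may be smaller. Let $W$ be the index of the block that contains $K$.

Split each block into at most $k^2$ groups of size at most $g$, and regard the groups as the components of that block. Any union of at most $k$ groups contains at most $r$ of the original components.

Consider two systems as in the definition of the ambiguity. If a block has at most $k$ groups, its two leakages differ by at most $\delta$. Otherwise we apply Theorem 4.1 to the groups, with subsystems of size $k$. There are at most $k^2$ groups, so $\beta_k\le e^{-4/5}<1/2$, and the two leakages differ by at most $8+32^k\delta\le40$. Averaging over the blocks, the two values of $I(X;Y\mid W)$ differ by at most 40.

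Now
$$I(X;Y)-I(X;Y\mid W)=I(X;W)-I(X;W\mid Y).$$
This lies in $[-H(W),H(W)]$ in general, and in $[-H(W),0]$ for a hidden choice. Hence
$$\Delta_\theta(r,\delta)\le H(W)+40,\qquad\Delta^*_\theta(r,\delta)\le2H(W)+40 .$$

Let $p_1,p_2,\dots$ be the weights of the blocks. Every $i$ in block $j+1$ satisfies $q'\theta_i\le p_j$. Gibbs' inequality with the sub-distribution $(\frac12,\frac{p_1}2,\frac{p_2}2,\dots)$, followed by (3), gives
$$H(W)\le\ln2+\Lambda_{q'}\le\Lambda_q+\ln32 .$$

**Lower bound for hidden choices.** Let $B\subseteq S$ contain each element of $S$ independently with probability $p$. Define
$$F_S(B)=\sum_{i\in S}\frac{\theta_i}{\theta_S}\ln\Big(1+\frac{\theta_{B\setminus\{i\}}}{\theta_i}\Big),\qquad h_S(p)=\mathbb E\,F_S(B),\qquad h=h_{[m]} .$$
For a distribution $\nu$ on $[0,1]$, let $\lambda$ be the law of $1+\mathrm{Bin}(m-1,p)$ with $p\sim\nu$. The moments of $\lambda$ up to any degree are determined by those of $\nu$ up to the same degree. By Lemma 5.1(b), the table system of $\lambda$ satisfies
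$$I_S\to\kappa_S+\int h_S\,d\nu\qquad(N\to\infty),\tag{8}$$
where $\kappa_S$ does not depend on $\nu$.

Clearly $h(0)=0$. For $p>0$ we claim that
$$\Lambda_{1/p}-1/e\le h(p)\le\Lambda_{1/p}+\ln2 .\tag{9}$$
The upper bound follows from Jensen's inequality, which gives $h(p)\le\sum_i\theta_i\ln(1+p/\theta_i)$.

For the lower bound let $U=\{i:\theta_i<p\}$, which we may assume non-empty. Discard all indices outside $U$, so that $B\subseteq U$. By convexity of $u\ln u$,
$$\sum_{i\in U}\theta_i\,\mathbb E\ln\theta_{B\cup\{i\}}=\frac1p\,\mathbb E[\theta_B\ln\theta_B]\ge\theta_U\ln(p\,\theta_U).$$
Hence $h(p)\ge\sum_{i\in U}\theta_i\ln(p/\theta_i)+\theta_U\ln\theta_U$, which proves (9).

Take $\sigma$ from Lemma A.1 with $d=L$ and $\eta=1/(2+\Lambda_q)$. Let $\nu_0$ and $\nu_1$ be its normalized positive and negative parts, transported by $v\mapsto p=v/(40q)$. They are supported on $[0,L/(40r)]$ and have the same moments up to degree $L$. Moreover, $\nu_1$ is supported on $p\ge\eta/(40q)$. By (3) and (9),
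$$\int h\,d\nu_1\ge\Lambda_q-\ln\frac{40}\eta-\frac1e,\qquad\int h\,d\nu_0\le\sum_{j\text{ odd}}\frac{4\eta}{j^2}\big(\Lambda_q+\ln(2j^2)\big)=O(1).$$
Therefore
$$\int h\,d(\nu_1-\nu_0)\ge\Lambda_q-\ln(2+\Lambda_q)-O(1).\tag{10}$$

It remains to compare the subsystems. If $L=r$, the two table systems are $r$-equivalent by Lemma 5.1(a).

Suppose that $L<r$, so that $\delta>e^{-L}$. Fix $S$ with $|S|\le r$ and write $h_S(p)=\sum_tc_tp^t$, where
$$c_t=\sum_{T\subseteq S,\ |T|=t}\ \sum_{B\subseteq T}(-1)^{|T\setminus B|}F_S(B).$$
The inequality $\ln(1+u)\le u$ gives $0\le F_S(B)\le|S|\,\theta_B/\theta_S$. Hence
$$|c_t|\le t\,2^{t-1}\binom{|S|}t\le(4er/t)^t .$$
The terms with $t\le L$ have the same integral under $\nu_0$ and $\nu_1$, so
$$\Big|\int h_S\,d(\nu_1-\nu_0)\Big|\le\sum_{t>L}\Big(\frac{4er}t\cdot\frac L{40r}\Big)^t\le\sum_{t>L}3^{-t}<\frac\delta2 .\tag{11}$$
By (8), the subsystem leakages differ by less than $\delta$ for all large $N$. Together with (10) this proves the first lower bound.

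**Lower bound for general systems.** Let $\nu$ be $\nu_0$ or $\nu_1$, with the corresponding $\lambda$ and $\mu$. Given $K=i$, draw two independent sets $A,A'$ from $\mu$, each conditioned on containing $i$. Draw independent uniform tags $u_j$ for $j\in A$ and $u'_j$ for $j\in A'$ from $[N]$. Define
$$X=\big(A',\,(u'_j)_{j\in A'},\,u_K\big),\qquad Y=\big(A,\,(u_j)_{j\in A},\,u'_K\big).$$
Given $K$, the variables $X$ and $Y$ share the pair $(u_K,u'_K)$ and are otherwise independent. So $I(X;Y\mid K)=2\ln N$ in every subsystem.

In the subsystem $S$, the posterior of $K$ is proportional to $\theta$ on the following sets:

- given $X$, on $A'\cap S$;
- given $Y$, on $A\cap S$;
- given both, on $\{j\in A\cap A'\cap S:\ u_j=u_K,\ u'_j=u'_K\}$.

The last set equals $\{K\}$ with probability at least $1-m/N^2$. By (5),
$$I_S=2\ln N+H(K\mid K\in S)-2\int h_S\,d\nu+o(1)\qquad(N\to\infty).$$
The same description of the posteriors shows that, for each $N$, the value $I_S$ depends on $\nu$ only through the law of $A\cap S$.

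If $L=r$, the two systems therefore have equal $I_S$ for all $|S|\le r$. If $L<r$, these values differ by less than $\delta$ for large $N$, by (11). The difference of the leakages of the whole systems tends to twice the left-hand side of (10) in absolute value. ∎

### A.6. Proof for a Single Secret Bit

*Proof of Proposition 6.3.* Take $\sigma$ from Lemma A.1 with $d=r$ and $\eta=r/\sqrt m$. Transport its normalized positive and negative parts by $v\mapsto p=v/r^2$, obtaining $\nu_0$ and $\nu_1$. Define $\lambda_0,\lambda_1$ as binomial mixtures, as in Appendix A.5. Their table systems with $N=2$ are $r$-equivalent by Lemma 5.1(a). For equal weights, the posterior of the secret $x$ is proportional to $|A_x|$.

We have $\lambda_0(1)\ge1/\zeta\ge1-5\eta$. Each of the two table entries is a singleton with probability $\lambda_0(1)$. When both are singletons, the posterior is uniform. So the first system leaks at most $10\eta$ bits.

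Under $\nu_1$ we have $p\ge\eta/r^2$. Since $\mathbb E\,[1/(1+\mathrm{Bin}(m-1,p))]\le1/(mp)$, the entry at the position other than the secret is non-empty with probability
$$\sum_a\frac{\lambda_1(a)}a\le\frac{r^2}{m\eta}=\eta .$$
When that entry is empty, the output reveals the secret. So the second system leaks at least $1-\eta$ bits. ∎
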